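# Recovering spectral clusterings under Gaussian noise: optimal error exponents for perturbed and incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering is applied to measured data, whereas the clusters of interest are those of the uncorrupted data. We ask how accurately any method can recover these clusters if each of $n$ data points is perturbed by Gaussian noise of known standard deviation $\varepsilon$, and up to a known fraction $\eta$ of points is deleted or added arbitrarily.

We consider normalized spectral bi-clustering with a fixed Gaussian similarity function on a convex body in $\mathbb R^d$, locally around any bounded density with a simple second eigenvalue and a regular cluster boundary. We determine the logarithm of the local minimax misclustering rate to first order as $\delta=\max\{n^{-1/2},\eta\}\to0$, uniformly in bounded $\varepsilon$. It is governed by the complex zeros of the degree function. A rate polynomial in $\delta$ is attainable if and only if $\varepsilon^2\log(1/\delta)$ stays bounded. For fixed $\varepsilon>0$ and $\eta=0$ the optimal rate is $n^{-(\gamma+o(1))/\log\log n}$, with an explicit $\gamma\in(0,\infty)$. One convex minimum distance estimator attains the optimal exponent in all regimes. The same estimator recovers the unnormalized similarity operator at rate $\delta^{1-o(1)}$, so the slow rates are caused by the normalization.

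## 1. Introduction

### 1.1. Motivation

On uncorrupted data, normalized spectral clustering with a Gaussian similarity function approaches a limit partition of the data space at rate $n^{-1/2}$, provided that this partition is nondegenerate [22]. Experimental data, however, contain measurement errors, gaps, and spurious points. Dölz and Weygandt [5] asked whether a clustering of such data is statistically representative. They proposed to compare clusterings of different data sets as subsets of one fixed space, which they call the Eulerian perspective, and to average them as random sets.

This perspective also gives meaning to a more basic question. The true position of an individual noisy point cannot be recovered, and in general neither can its label. The true partition of the data space, on the other hand, is determined by the distribution of the noisy data. How accurately can it be recovered?

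### 1.2. Forward versus inverse perspective

In the forward perspective of [5], a reference data set is given and a corruption model is propagated through the clustering algorithm. In the inverse perspective, only one corrupted data set is available, and the clustering of the reference data is the unknown. We take the inverse perspective and allow arbitrary methods. Our lower bounds therefore describe uncertainty which no denoising, averaging, or change of algorithm can remove.

Gaussian deconvolution of a density of finite smoothness has logarithmic rates [8]. One might expect spectral clustering to behave much better, since it only sees the data through a Gaussian kernel. This is correct for the similarity operator. The normalized graph Laplacian, however, divides by the degree function. That function is positive on $\mathbb R^d$ but has zeros in $\mathbb C^d$, and we show that these zeros determine the optimal rate.

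### 1.3. Related work

The consistency analysis in [5] concerns Monte Carlo approximations of forward expectations, without missing or additional data. Perturbation bounds for graph Laplacians on noisy points are given in [11] and, most recently, in [1]. They require the noise to be small. Kernel matrices under high-dimensional noise are studied in [7]. Minimax rates are known for eigenpairs of Laplace–Beltrami operators from uncorrupted samples [9] and for the labels of a finite Gaussian mixture [16]. We are not aware of an earlier minimax result for recovering a spectral clustering from data with measurement errors.

For *linear* functionals in deconvolution there is an extensive theory [2, 17]. The duality between two-point lower bounds and bias–variance tradeoffs goes back to [6]. It was developed further and combined with complex analysis in [19], and we use this idea in Section 5.2. Approximation by polynomials of degree $\log n/\log\log n$ is a familiar tool in Gaussian mixture problems [3]. Closest to our fixed-noise rate is [12, Theorem 3], where factors $n^{-C/\log\log n}$ appear in regret bounds for analytic functions in one-dimensional empirical Bayes problems. Complex zeros of a moment generating function also obstruct analyticity in the Gaussian channel [24].

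We further borrow the reproducing kernel formulation of integral operators [20], the total variation argument for contaminated data [4], and the standard use of $\bar\partial$-estimates [10] in holomorphic approximation.

### 1.4. Contributions

All results concern a fixed Gaussian similarity function, a known convex data space, and known $\eta$ and $\varepsilon\le\varepsilon_{\max}$. Minimax risks are taken over small neighbourhoods of a distribution satisfying Assumption 1. The $o(1)$ terms in these risks refer to $\delta\to0$, followed by shrinking the neighbourhood.

1. We determine the exact exponent of the minimax misclustering rate in every dimension, simultaneously in $n$, $\varepsilon$, and $\eta$ (Theorem 3.2).
2. We show that the critical noise level is of order $(\log(1/\delta))^{-1/2}$. Below an explicit multiple of it, the rate is $\delta^{1+o(1)}$. Far above it, no polynomial rate is possible, and the exponent is given by Siciak's extremal function (Corollary 3.4).
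3. We give a minimum distance estimator which attains the optimal exponent without knowing the zeros. It recovers the unnormalized similarity operator at rate $\delta^{1-o(1)}$ (Proposition 4.3).

### 1.5. Outline

Section 2 introduces the model and the perturbation estimates. Section 3 states the main result and evaluates the exponent. The estimator is analyzed in Section 4 and the lower bound is proved in Section 5. Section 6 concludes.

## 2. Spectral partitions and corrupted data

### 2.1. Continuous spectral partitioning

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and write $\operatorname{dist}(y)$ for the distance from $y$ to $\mathcal X$. Fix $\sigma>0$. For $z,y\in\mathbb C^d$ and a complex measure $\nu$ on $\mathcal X$, set
$$
k_z(y)=k(z,y)=\exp\Big(-\frac{(z-y)\cdot(z-y)}{2\sigma^2}\Big),\qquad K\nu(z)=\int k(z,y)\,d\nu(y),
$$
where the dot product is bilinear. The *degree function* of a probability measure $P$ on $\mathcal X$ is the entire function $D_P=KP$. On $\mathcal X$ it is bounded away from zero, uniformly in $P$.

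Let $\mathcal H$ be the real reproducing kernel Hilbert space of $k$. It has the orthonormal basis $y^\alpha e^{-y\cdot y/2\sigma^2}/(\sigma^{|\alpha|}\sqrt{\alpha!})$, see [21]. We extend its inner product bilinearly to the complexification. Every $u\in\mathcal H$ is then entire, with
$$
u(z)=\langle u,k_z\rangle,\qquad |u(z)|\le\|u\|\,e^{|\operatorname{Im}z|^2/\sigma^2}.\tag{2.1}
$$
In particular, $\|u\|$ controls $u$ and $\nabla u$ uniformly on $\mathbb R^d$.

Define the compact positive operator $S_P$ on $\mathcal H$ by
$$
S_Pu=K(uP/D_P),\qquad\text{so that}\qquad \langle S_Pu,v\rangle=\int\frac{uv}{D_P}\,dP .
$$
Its eigenvalues are $1=\mu_1(P)>\mu_2(P)\ge\mu_3(P)\ge\dots$, and $D_P$ is the first eigenfunction. With a unit eigenfunction $u_P$ for $\mu_2(P)$, the *spectral partition* consists of
$$
B_P=\{x\in\mathcal X:u_P(x)\ge0\}
$$
and its complement. The substitution $f=u/\sqrt{D_P}$ turns $S_P$ into the integral operator with kernel $k(x,y)/\sqrt{D_P(x)D_P(y)}$. Hence $B_P$ is the limit partition of [5, 22]. For a sample measure, it extends the usual normalized spectral bi-clustering to $\mathcal X$.

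**Assumption 1.** The probability measure $P_0$ has a bounded density $p_0$ on $\mathcal X$. Moreover, $\mu_2(P_0)>\mu_3(P_0)$, and $\nabla u_{P_0}(x)\ne0$ whenever $x\in\mathcal X$ and $u_{P_0}(x)=0$.

This assumption is in force throughout. We denote by $\mathcal P_r$ the probability measures on $\mathcal X$ with a density $p$ satisfying $\|p-p_0\|_\infty\le r$.

### 2.2. Modelling of uncertainties

The reference data $x_1,\dots,x_n$ are independent with distribution $P$. They are perturbed to
$$
y_i=x_i+\varepsilon\xi_i,\qquad 0<\varepsilon\le\varepsilon_{\max},
$$
with independent standard Gaussian vectors $\xi_i$. A *corruption mechanism* then deletes at most $\eta n$ points and adds at most $\eta n$ points. It may be randomized and may depend on $P$ and on all data. Only the resulting multiset $Y$ is observed. An estimator $\hat B\subset\mathcal X$ may depend on $Y$ and on $\mathcal X,\sigma,n,\varepsilon,\eta$.

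Since the two clusters are unlabelled, the *misclustering rate* of a set $B$ is
$$
\ell_P(B)=\min\big\{P(B\triangle B_P),\,P(B\triangle(\mathcal X\setminus B_P))\big\}.
$$
Our quantity of interest is the local minimax risk
$$
\mathcal R_r=\inf_{\hat B}\ \sup_{P\in\mathcal P_r}\ \sup_{\text{mechanisms}}\ \mathbb E\,\ell_P(\hat B).
$$
We abbreviate
$$
\delta=\max\{n^{-1/2},\eta\},\qquad L=\log(1/\delta),\qquad \tau=\varepsilon^2L .
$$
Constants $c,C>0$ may depend on $\mathcal X,\sigma,P_0,\varepsilon_{\max}$, on a tolerance $\theta$, and in Section 5 on $r$. They never depend on $n$, $\varepsilon$, or $\eta$.

### 2.3. Relating the partitions of different distributions

For a bounded open set $\Omega\subset\mathbb C^d$ containing $\mathcal X$ and a signed measure $\nu$ on $\mathcal X$, put
$$
\|\nu\|_\Omega=\sup\Big\{\Big|\int\psi\,d\nu\Big|:\ \psi\text{ holomorphic on }\Omega,\ |\psi|\le1\Big\}.
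$$
For a continuous function $g$ on $\mathcal X$, put
$$
I_P(g)=\frac g{D_P}-K\Big(\frac{gP}{D_P^2}\Big).
$$
The derivative $\dot S$ of $t\mapsto S_{P+t\nu}$ at $t=0$ is given by
$$
\langle\dot Su,v\rangle=\int I_P(uv)\,d\nu.\tag{2.2}
$$

**Lemma 2.1.** Let $P,Q$ be probability measures on $\mathcal X$ and $\nu=Q-P$. Suppose that $\Omega\subset\{|z|\le R\}$ and $|D_P|\ge\kappa>0$ on $\Omega$. Then $\|S_Q-S_P\|\le C\|\nu\|_\Omega$. If also $|D_Q|\ge\kappa$ on $\Omega$, then $\|S_Q-S_P-\dot S\|\le C\|\nu\|_\Omega^2$. Here $C$ depends only on $\kappa,R,\mathcal X,\sigma$.

*Proof.* By (2.1), $\|K\nu\|=\sup_{\|u\|\le1}|\int u\,d\nu|\le C\|\nu\|_\Omega$. Hence $|K\nu|\le C\|\nu\|_\Omega$ on $\Omega$. All operators involved are self-adjoint, so the assertions follow from the identities
$$
\langle(S_Q-S_P)u,u\rangle=\int\frac{u^2}{D_P}\,d\nu-\int\frac{u^2K\nu}{D_PD_Q}\,dQ,\tag{2.3}
$$
$$
\langle(S_Q-S_P-\dot S)u,u\rangle=-\int\frac{u^2K\nu}{D_PD_Q}\,d\nu+\int\frac{u^2(K\nu)^2}{D_P^2D_Q}\,dP .\qquad\square
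$$

**Lemma 2.2.** There is $r_1>0$ such that all $P\in\mathcal P_{r_1}$ satisfy Assumption 1 with a uniform spectral gap, and
$$
\ell_P(B_Q)\le C\|S_Q-S_P\|
$$
for every probability measure $Q$ on $\mathcal X$ and every choice of $u_Q$.

*Proof.* By (2.3), $S_P$ is Lipschitz in $P$ with respect to total variation. For small $r_1$ the gap therefore persists, and $u_P$ is $C^1$-close to $\pm u_{P_0}$.

Cover the zeros of $u_{P_0}$ in $\mathcal X$ by finitely many open cubes, on each of which one partial derivative is bounded away from zero. On the rest of $\mathcal X$, $|u_{P_0}|$ is bounded away from zero. Both properties carry over to $u_P$, so Fubini's theorem gives $P(|u_P|\le t)\le Ct$ for all $t>0$.

The gap yields $\|u_Q-u_P\|\le C\|S_Q-S_P\|$ for a suitable sign of $u_Q$, see [13]. Finally, $B_P\triangle B_Q\subset\{|u_P|\le\|u_Q-u_P\|\}$. $\square$

On $\mathcal P_{r_1}$ we gauge the signs by $\langle u_P,u_{P_0}\rangle>0$. Let $\Lambda_P$ be the reduced resolvent, which equals $(\mu_2(P)-S_P)^{-1}$ on $u_P^\perp$ and vanishes on $u_P$. The first-order expansion of a simple eigenvector [13] reads
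$$
u_Q=u_P+\Lambda_P(S_Q-S_P)u_P+O(\|S_Q-S_P\|^2).
$$
If $P,Q\in\mathcal P_{r_1}$ satisfy both hypotheses of Lemma 2.1, it follows for $x\in\mathcal X$ that
$$
\|u_Q-u_P\|\le C\|\nu\|_\Omega,\qquad u_Q(x)-u_P(x)=\int I_P(u_P\,\Lambda_Pk_x)\,d\nu+O(\|\nu\|_\Omega^2).\tag{2.4}
$$

## 3. The optimal error exponent

### 3.1. Zeros of the degree function

Let
$$
Z=\{z\in\mathbb C^d:D_{P_0}(z)=0\},\qquad b_0=\inf_{z\in Z}|\operatorname{Im}z|,\qquad \tau_0=2b_0^2 .
$$

**Lemma 3.1.** The set $Z$ is nonempty, and $b_0\ge\pi\sigma^2/\operatorname{diam}\mathcal X$.

*Proof.* Up to a zero-free factor, $D_{P_0}(z)$ equals $\int e^{z\cdot y/\sigma^2}e^{-|y|^2/2\sigma^2}dP_0(y)$. If $|\operatorname{Im}z|<\pi\sigma^2/\operatorname{diam}\mathcal X$, the arguments of the integrand lie in an interval of length less than $\pi$, so the integral is nonzero.

On the first coordinate axis the integral is an entire function of exponential type. If it had no zero, Hadamard's theorem would make its logarithm affine. But the second derivative of this logarithm at $0$ is a positive multiple of the variance of a distribution with a density. $\square$

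We recall Siciak's extremal function
$$
V(z)=\sup\{v(z):v\text{ plurisubharmonic on }\mathbb C^d,\ v\le0\text{ on }\mathcal X,\ v\le\log(1+|\cdot|)+O(1)\}.
$$
For a convex body $\mathcal X\subset\mathbb R^d$, it is continuous and plurisubharmonic, vanishes exactly on $\mathcal X$, and satisfies
$$
\big|V(z)-\tfrac12\log(1+|z|^2)\big|\le C_0
$$
for some $C_0\ge1$, see [14, Chapter 5]. Consequently,
$$
\gamma=\min_{z\in Z}V(z)\in(0,\infty).
$$

### 3.2. Main result

Define the obstacle
$$
W(z)=\frac{|\operatorname{Im}z|^2}{2\varepsilon^2}+\min\Big\{L+\frac{\operatorname{dist}(\operatorname{Re}z)^2}{2\varepsilon^2},\ \log\frac1\eta\Big\},
$$
with $\log(1/0)=\infty$. Note that $W\ge L$, with equality on $\mathcal X$. Call a plurisubharmonic function $v$ on $\mathbb C^d$ *admissible* if $v\le0$ on $\mathcal X$ and $v\le W$ everywhere. Set
$$
\Phi(z)=\sup\{v(z):v\text{ admissible}\},\qquad A=\min\Big\{L,\ \inf_{z\in Z}\Phi(z)\Big\}.
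$$
The function $\Phi$ depends only on the data space and on $n,\varepsilon,\eta$. The distribution and the similarity function enter $A$ only through $Z$.

**Theorem 3.2.** Let Assumption 1 hold, and fix $\varepsilon_{\max}>0$ and $\theta\in(0,1)$. There is $r_0>0$, and for every $r\in(0,r_0]$ there is $\delta_0>0$, such that
$$
e^{-(1+\theta)A}\le\mathcal R_r\le e^{-(1-\theta)A}
$$
for all $n,\eta$ with $\delta\le\delta_0$ and all $0<\varepsilon\le\varepsilon_{\max}$. The upper bound is attained by Algorithm 1 below, which does not use $P_0$, $r$, or $\theta$.

The two bounds are proved in Sections 4 and 5. We first study the exponent $A$.

### 3.3. Properties of the extremal function

**Lemma 3.3.** Let $m=L/\log(e+\tau)$ and $\theta\in(0,1)$.

1. We have $\Phi(z)\ge L\sqrt{2/\tau}\,|\operatorname{Im}z|$. In particular, $A=L$ if $\tau\le\tau_0$.
2. As $\tau\to\infty$, we have $\Phi/m\to2V$ locally uniformly and $A/m\to2\gamma$, uniformly in the other parameters. For all parameters, $cm\le A\le Cm$.
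3. There is $R_\theta$ such that $\Phi(z)\ge\min\{(1-\theta)L,2A\}$ for $|z|\ge R_\theta$, and $\Phi(z)\ge(1-\theta)L$ for $|z|\ge R_\theta(1+\tau)^{(1-\theta)/2}$.
4. There is $\rho_\theta>0$ such that, for $\tau\ge\tau_0$ and $|z-z'|\le\rho_\theta$,
$$
(1-\theta)\Phi(z')\le\Phi(z)+\theta A.
$$
In particular, $\Phi$ is continuous and plurisubharmonic for $\tau\ge\tau_0$.

*Proof.* *Assertion 1.* The convex function $\sqrt{2L}\,|\operatorname{Im}z|/\varepsilon$ is at most $L+|\operatorname{Im}z|^2/2\varepsilon^2\le W$, so it is admissible.

*Two comparisons with $V$.* Let $R\ge\max\{1,\sqrt{2\tau}\}$ and
$$
v(z)=\frac L{\log R+C_0}\Big(V(z)-\frac12\log\Big(1+\frac{|z|^2}{R^2}\Big)+\frac{|\operatorname{Im}z|^2}{R^2}\Big).
$$
The complex Hessian of $\frac12\log(1+|z|^2/R^2)$ is at most $\mathrm{Id}/(2R^2)$, which is that of $|\operatorname{Im}z|^2/R^2$. Thus $v$ is plurisubharmonic. The first two terms in the bracket sum to at most $\log R+C_0$, so $v\le L+|\operatorname{Im}z|^2/2\varepsilon^2$. Also $v\le0$ on $\mathcal X$. Hence
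$$
\Phi(z)\ge\frac L{\log R+C_0}\Big(V(z)-\frac12\log\Big(1+\frac{|z|^2}{R^2}\Big)\Big).\tag{3.1}
$$

Next fix $R_0\ge e^{2C_0}$ with $\mathcal X\subset\{|z|<R_0\}$, and let $R\ge R_0$ be arbitrary. On $\{|z|\le R\}$ we have $W\le L(1+2R^2/\tau)$. For admissible $v$, consider the function which equals
$$
\max\Big\{\frac{\log R-C_0}{L(1+2R^2/\tau)}\,v,\ V\Big\}
$$
for $|z|<R$ and equals $V$ elsewhere. It is plurisubharmonic, because $V\ge\log R-C_0$ on $\{|z|=R\}$. It competes in the definition of $V$, and therefore
$$
\Phi(z)\le\frac{L(1+2R^2/\tau)}{\log R-C_0}\,V(z),\qquad |z|<R.\tag{3.2}
$$

*Assertions 2 and 3.* Taking $R=\sqrt{2\tau}$ in (3.1) and $R=\sqrt\tau/\log\tau$ in (3.2) gives $\Phi/m\to2V$. Taking $R=\max\{|z|,\sqrt{2\tau}\}$ in (3.1) gives, for $|z|\ge R_0$,
$$
\Phi(z)\ge L\,\min\Big\{\frac{\log|z|-2C_0}{\log|z|+C_0},\ \frac{\log|z|-2C_0}{\frac12\log(1+\tau)+2C_0}\Big\}.
$$
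This proves the second part of assertion 3. It also shows that, for every fixed $M$, we have $\Phi\ge\min\{(1-\theta)L,Mm\}$ outside a ball depending only on $\theta$ and $M$. Together with the locally uniform convergence, this yields $A/m\to2\gamma$.

For bounded $\tau$, assertion 1 gives $L\min\{1,\sqrt{\tau_0/\tau}\}\le A\le L$. Hence $cm\le A\le Cm$ for all $\tau$. The first part of assertion 3 follows by choosing $M=2C$.

*Assertion 4.* For $\tau\ge\tau_0$, (3.2) with $R=R_0(1+\sqrt\tau)$ gives $\Phi\le CAV$ on $\{|z|<R_0\}$. We can thus choose $\rho=\rho_\theta\le\theta\sqrt{2\tau_0}$ such that $\Phi\le\theta A$ within distance $\rho$ of $\mathcal X$.

The obstacle $W$ is the minimum of two functions. Each is a constant of size at least $L$ plus the squared distance to a set, divided by $2\varepsilon^2$. Since $(1-\theta)(t+\rho)^2\le t^2+\rho^2/\theta$, we obtain for $|\zeta|\le\rho$
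$$
(1-\theta)W(z+\zeta)\le W(z)-\theta L+\frac{\rho^2L}{2\theta\tau}\le W(z).
$$
Hence $(1-\theta)v(\cdot+\zeta)-\theta A$ is admissible whenever $v$ is, which proves the inequality. As $\theta$ is arbitrary and $0\le\Phi\le W$, continuity follows. A continuous supremum of plurisubharmonic functions is plurisubharmonic. $\square$

Since $\tau\le\varepsilon_{\max}^2L$, we have $A\ge cL/\log L$ for large $L$. Any factor $L^C$ is therefore eventually smaller than $e^{\theta A}$. We use this without further comment.

### 3.4. Three noise regimes

**Corollary 3.4.** In the setting of Theorem 3.2, the exponent behaves as follows as $\delta\to0$.

1. *Small noise.* If $\varepsilon^2\log(1/\delta)\le2b_0^2$, then $e^{-A}=\delta$.
2. *Critical noise.* If $\eta=0$, then $e^{-A}=n^{-\alpha(\tau)/2}$ for a continuous nonincreasing function $\alpha\colon(0,\infty)\to(0,1]$. There is $\tau_c\in[\tau_0,\infty)$ such that $\alpha(\tau)=1$ exactly for $\tau\le\tau_c$.
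3. *Large noise.* If $\varepsilon^2\log(1/\delta)\to\infty$, then
$$
A=(2\gamma+o(1))\,\frac{\log(1/\delta)}{\log\big(\varepsilon^2\log(1/\delta)\big)} .
$$
For fixed $\varepsilon>0$ and $\eta=0$, this means $e^{-A}=n^{-(\gamma+o(1))/\log\log n}$.

A bound $\mathcal R_r=O(\delta^a)$ holds for some $a,r>0$ if and only if $\varepsilon^2\log(1/\delta)$ stays bounded.

*Proof.* Everything except assertion 2 follows directly from Lemma 3.3 and Theorem 3.2. For $\eta=0$, the function $W/L=1+\operatorname{dist}(z)^2/(2\tau)$ depends on the parameters only through $\tau$, and so does $\alpha=A/L$. Comparing obstacles gives $(\tau/\tau')\alpha(\tau)\le\alpha(\tau')\le\alpha(\tau)$ for $\tau'>\tau$. Finally, $\alpha=1$ on $(0,\tau_0]$ and $\alpha(\tau)\to0$ as $\tau\to\infty$. $\square$

**Example.** Let $\mathcal X=[-1,1]$ and take the bimodal density $p_0(y)\propto e^{y^2/2\sigma^2}$. The Gaussian kernel is strictly totally positive, so $\mu_2$ is simple and $u=u_{P_0}$ changes sign at exactly one point $x_0$, see [18]. At any zero $x$ of $u$,
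$$
\mu_2\sigma^2u'(x)=\int(y-x_0)\,k(x,y)\,\frac{u(y)}{D_{P_0}(y)}\,dP_0(y)\ne0 .
$$
Thus Assumption 1 holds. Here $D_{P_0}(z)\propto e^{-z^2/2\sigma^2}\sinh(z/\sigma^2)/z$ and $V(ib)=\operatorname{arsinh}|b|$, so that
$$
b_0=\pi\sigma^2,\qquad\gamma=\operatorname{arsinh}(\pi\sigma^2).
$$
For $\eta=0$, the optimal rate is $n^{-1/2+o(1)}$ if $\varepsilon\le2\pi\sigma^2/\sqrt{\log n}$. For every fixed $\varepsilon>0$ it is $n^{-(\operatorname{arsinh}(\pi\sigma^2)+o(1))/\log\log n}$.

**Remark 1.** Let $P_n$ be the sample measure of the reference data. For $Q=P_n$, both terms in (2.3) are controlled by centred means of bounded independent Hilbert space-valued variables. Lemma 2.2 then gives $\mathbb E\,\ell_P(B_{P_n})\le Cn^{-1/2}$. In the large noise regime this is negligible, so the same exponent governs the recovery of the reference partition $B_{P_n}$.

## 4. An optimal estimator

### 4.1. Minimum distance estimation

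Let $\varphi_\beta$ be the density of $\mathcal N(0,\beta^2\mathrm{Id})$ and let $\mathcal Y=\{y\in\mathbb R^d:\operatorname{dist}(y)\le L\}$. Define
$$
w_\beta(y)=\min\big\{\delta^{-1}e^{\operatorname{dist}(y)^2/4\beta^2},\ \eta^{-1}\big\},\qquad[\nu]_\beta=\int_{\mathcal Y}w_\beta\,|\varphi_\beta*\nu|\,dy .
$$
Set $s=L^{-2}$ and $\tilde\varepsilon=(\varepsilon^2+s^2)^{1/2}$.

> **Algorithm 1.** Spectral bi-partitioning from a corrupted data set $Y$.
>
> 1. Compute $\hat q=n^{-1}\sum_{y\in Y}\varphi_s(\cdot-y)$.
> 2. For probability measures $Q$ on $\mathcal X$, let $J(Q)=\int_{\mathcal Y}w_{\tilde\varepsilon}\,|\hat q-\varphi_{\tilde\varepsilon}*Q|\,dy$.
> 3. Choose a finitely supported probability measure $\hat P$ with $J(\hat P)\le\inf J+1$.
> 4. Return $\hat B=B_{\hat P}$.

The functional $J$ is convex and weakly continuous, so $\hat P$ can be chosen measurably from a countable dense set. The last step is spectral clustering of a finite weighted data set.

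**Lemma 4.1.** For large $L$, every $P$, and every corruption mechanism, we have $\mathbb EJ(P)\le CL^{3d}$ and $\mathbb E[\hat P-P]_{\tilde\varepsilon}\le CL^{3d}$.

*Proof.* Deletions and additions change $\hat q$ by at most $2\eta$ in $L^1$, and hence change $J(P)$ by at most $2$. Without them, $\hat q(y)$ has mean $\varphi_{\tilde\varepsilon}*P(y)$ and variance at most
$$
n^{-1}\varphi_s(0)\,\varphi_{\tilde\varepsilon}*P(y)\le\delta^2(2\pi s^2)^{-d}e^{-\operatorname{dist}(y)^2/2\tilde\varepsilon^2}.
$$
Its standard deviation times $w_{\tilde\varepsilon}(y)$ is thus at most $CL^{2d}$, and $\mathcal Y$ has volume at most $CL^d$. Finally, $[\hat P-P]_{\tilde\varepsilon}\le2J(P)+1$. $\square$

### 4.2. Deconvolution of holomorphic functions

**Proposition 4.2.** Let $0<\theta\le1/20$, $\tau\ge\tau_0$, $a\in\{A,L\}$, and $\Omega_a=\{\Phi<(1-\theta)a\}$. If $L$ is large, then
$$
\|\nu\|_{\Omega_a}\le e^{-(1-6\theta)a}\big(1+[\nu]_\beta\big)
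$$
for all $0<\beta\le\tilde\varepsilon$ and all signed measures $\nu$ on $\mathcal X$ with $|\nu|(\mathcal X)\le2$.

We use Hörmander's theorem [10, Theorem 4.4.2] in the following form. If $\phi$ is plurisubharmonic on $\mathbb C^d$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\phi}<\infty$, then $\bar\partial g=\omega$ has a solution with
$$
\int|g|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\phi}.
$$

*Proof of Proposition 4.2.* By Lemma 3.3, $\Omega_a$ is open, contains $\mathcal X$, and lies in a ball of radius $CL^{(1-\theta)/2}$. Let $\psi$ be holomorphic on $\Omega_a$ with $|\psi|\le1$.

*Step 1: approximation by an entire function.* With $\rho=\rho_{\theta/3}$ we have
$$
(1-\theta/3)\Phi(z')\le\Phi(z)+\theta a/3,\qquad|z-z'|\le\rho.\tag{4.1}
$$
Thus the set $\{\Phi\le(1-2\theta)a\}$ contains the $\rho$-neighbourhood of $\mathcal X$, and its own $\rho$-neighbourhood lies in $\Omega_a$. Choose $\chi\in C_c^\infty(\Omega_a;[0,1])$ equal to one near this set, with $|\nabla\chi|\le C$.

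Solve $\bar\partial g=\psi\,\bar\partial\chi$ with the weight $\phi=2(1-\theta)^2\Phi$. On the support of $\bar\partial\chi$ we have $\phi\ge2(1-4\theta)a$, so
$$
\int|g|^2e^{-\phi}(1+|z|^2)^{-2}\le L^Ce^{-2(1-4\theta)a}.
$$
By (4.1), the $L^2$-norm of $g$ on the ball of radius $\rho$ around $z$ is at most
$$
L^Ce^{-(1-5\theta)a}(1+|z|)^2e^{(1-\theta)\Phi(z)} .
$$
The function $h=\chi\psi-g$ is entire, and $g=\psi-h$ is holomorphic on the $\rho$-neighbourhood of $\mathcal X$. We apply the mean value inequality to both, using $\Phi=0$ on $\mathcal X$, $\Phi\le W$, and $W\ge a$. With $\Xi=L^Ce^{-(1-5\theta)a}$ this gives
$$
|\psi-h|\le\Xi\ \text{ on }\mathcal X,\qquad|h(z)|\le\Xi\,(1+|z|)^2e^{(1-\theta)W(z)}\ \text{ on }\mathbb C^d.\tag{4.2}
$$

*Step 2: inversion of the Gaussian convolution.* Since $\beta^2\le\varepsilon^2(1+L^{-3}/\tau_0)$, we have $(1-\theta)/\varepsilon^2\le(1-\theta/2)/\beta^2$ for large $L$. For $x,b\in\mathbb R^d$, (4.2) therefore yields
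$$
|h(x+ib)|\le\Xi\,(1+|x|+|b|)^2e^{(1-\theta/2)|b|^2/2\beta^2}\min\big\{\delta^{-1}e^{(1-\theta/2)\operatorname{dist}(x)^2/2\beta^2},\eta^{-1}\big\}.\tag{4.3}
$$
Let $\xi,\xi'$ be independent standard Gaussian vectors and set $F(y)=\mathbb E\,h(y+i\beta\xi)$. By (4.3) and Cauchy's theorem in each variable,
$$
F(y)=(2\pi\beta^2)^{-d/2}\int_{\mathbb R^d}h(x+ib)\exp\Big(\frac{(x+ib-y)\cdot(x+ib-y)}{2\beta^2}\Big)db
$$
for every $x\in\mathbb R^d$. We use this once with $x=y$, and once with $x$ the midpoint between $y$ and its projection onto $\mathcal X$. The two choices give
$$
|F(y)|\le C\,\Xi\,(1+|y|)^2w_\beta(y).
$$

For $x\in\mathcal X$ we have $\varphi_\beta*F(x)=\mathbb E\,h(x+\beta(\xi'+i\xi))=h(x)$. Indeed, the expectation converges absolutely by (4.3), and the law of $\xi'+i\xi$ is invariant under multiplication by $e^{it}$, so the mean value property applies. Hence
$$
\int h\,d\nu=\int_{\mathbb R^d}F\,(\varphi_\beta*\nu)\,dy .
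$$
The contribution of $\mathcal Y$ is at most $C\Xi L^2[\nu]_\beta$. The contribution of its complement is at most
$$
C\,\Xi\,\delta^{-1}\,\mathbb E\big[(1+|\xi|)^2e^{|\xi|^2/4}\mathbf 1_{\{\beta|\xi|>L\}}\big]\le C\,\Xi\,e^{L-cL^2}.
$$
Together with the first bound in (4.2), this proves the assertion. $\square$

### 4.3. Proof of the upper bound in Theorem 3.2

Let $\theta\le1/20$ and first let $\tau\ge\tau_0$. By Lemma 3.3, $\Omega_A\subset\{|z|\le R_\theta\}$. By (4.1), $\Phi<A$ within distance $\rho$ of $\Omega_A$, so $\Omega_A$ has distance at least $\rho$ from $Z$. Thus all sets $\Omega_A$ lie in one compact set which is disjoint from $Z$ and independent of $n,\varepsilon,\eta$. We can therefore choose $\kappa>0$ and $r_0\le r_1$ such that
$$
|D_P|\ge\kappa\ \text{ on }\Omega_A\quad\text{for all }P\in\mathcal P_{r_0}.\tag{4.4}
$$
Lemmas 2.1, 2.2 and 4.1 and Proposition 4.2 now give
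$$
\mathbb E\,\ell_P(\hat B)\le C\,\mathbb E\|\hat P-P\|_{\Omega_A}\le e^{-(1-7\theta)A}
$$
for large $L$.

If $\tau<\tau_0$, we use the sets $\Omega_a$ which belong to the larger noise level $\sqrt{\tau_0/L}$. Both noise levels have $A=L$, and $\beta=\tilde\varepsilon$ remains allowed in Proposition 4.2. The same estimate follows. Renaming $\theta$ completes the proof. $\square$

### 4.4. The role of the normalization, and expected clusterings

Let $M_Pu=K(uP)$ be the unnormalized similarity operator on $\mathcal H$.

**Proposition 4.3.** For every $\theta>0$ and all sufficiently small $\delta$, we have $\mathbb E\|M_{\hat P}-M_P\|\le\delta^{1-\theta}$. This holds uniformly in $\varepsilon\le\varepsilon_{\max}$, in the probability measure $P$ on $\mathcal X$, and in the corruption mechanism.

*Proof.* Let $\theta\le1/20$. We have $\|M_{\hat P}-M_P\|=\sup_{\|u\|\le1}|\int u^2\,d(\hat P-P)|$. Since $\Omega_L$ lies in a ball of radius $CL^{(1-\theta)/2}$, (2.1) gives $|u^2|\le\exp(CL^{1-\theta})$ on $\Omega_L$. Proposition 4.2 with $a=L$ and Lemma 4.1 yield the bound $\delta^{1-7\theta}$. $\square$

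**Remark 2.** The expectations of [5] attain the optimal exponent if they are taken over distributions compatible with the data. Let $\mathcal C=\{Q:J(Q)\le L^{3d+1}\}$ and $P\in\mathcal P_{r_0}$. By Lemma 4.1, $P\in\mathcal C$ with probability at least $1-C/L$. On this event, gauge all $u_Q$, $Q\in\mathcal C$, against one of them. The argument of Section 4.3 gives $\|u_Q-u_P\|\le t=e^{-(1-7\theta)A}$ for all $Q\in\mathcal C$.

All sets $B_Q$ then agree with $B_P$ outside the band $\{|u_P|\le t\}$, which has mass at most $Ct$. Up to null sets, the same holds for their Vorob'ev, oriented distance function, and spectral expectations, under any distribution of $Q$ on $\mathcal C$.

## 5. Optimality analysis

The integrand in (2.4) has denominator $D_P$. We first show that, after an arbitrarily small change of $P$, a given zero of $D_P$ is not cancelled by the numerator. We then use this pole to construct two distributions which have different partitions but cannot be distinguished.

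### 5.1. Zeros of the degree function are not cancelled

Let $\mathcal E$ be the space of all functions $K\lambda$, with $\lambda$ a complex measure on $\mathcal X$. Let $\mathcal E_2$ be the span of all products of two elements of $\mathcal E$.

**Lemma 5.1.** Let $z\in\mathbb C^d\setminus\mathbb R^d$ and $g_1,g_2\in\mathcal E$. If $k_zg_1+k_{\bar z}g_2\in\mathcal E_2$, then $g_1=0$.

*Proof.* For $g=K\lambda$ and $y=i\sigma^2\xi$ with $\xi\in\mathbb R^d$, put
$$
\tilde g(\xi)=e^{y\cdot y/2\sigma^2}g(y)=\int e^{ix\cdot\xi}e^{-|x|^2/2\sigma^2}d\lambda(x).
$$
This function is bounded. Evaluate the hypothesis at $y=i\sigma^2\xi$ and multiply by $e^{y\cdot y/\sigma^2}$. This gives
$$
|\tilde g_1(\xi)|\,e^{-\operatorname{Im}z\cdot\xi}\le C\big(1+e^{\operatorname{Im}z\cdot\xi}\big).
$$
If $\operatorname{Im}z\cdot\xi<0$, then $f(t)=\tilde g_1(t\xi)$ decays exponentially as $t\to+\infty$. But a nonzero entire function of exponential type which is bounded on $\mathbb R$ satisfies $\int\log|f(t)|\,(1+t^2)^{-1}dt>-\infty$, see [15, Chapter III]. Hence $\tilde g_1$ vanishes on a half space, and therefore identically. $\square$

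**Lemma 5.2.** Let $z_0\in Z$, $\rho>0$, and $0<r\le r_1$. There are $P\in\mathcal P_{r/2}$ with density bounded away from zero, a point $z$ with $|z-z_0|\le\rho$, and an interior point $x$ of $\mathcal X$, such that
$$
D_P(z)=0,\qquad u_P(x)=0,\qquad u_P(z)\,(\Lambda_Pk_x)(z)\ne0 .
$$

*Proof.* Mix $P_0$ with a small multiple of the uniform distribution. By Hurwitz's theorem, the degree function of the resulting measure $P$ has a zero $z$ near $z_0$. This zero is not real.

We keep $z$ fixed and perturb $P$ twice, by arbitrarily small elements of
$$
\mathcal N=\{\nu:\ \nu\text{ has a real polynomial density on }\mathcal X,\ K\nu(z)=0\}.
$$
After each perturbation we rescale to mass one. This changes neither $S_P$ nor the zeros of $D_P$. We drop the index $P$ and write $\mu=\mu_2(P)$. Two observations are needed.

First, $S$ maps into $\mathcal E$, so $u\in\mathcal E$. The identity $\mu\Lambda v=v-\langle v,u\rangle u+S\Lambda v$ then shows that
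$$
\Lambda\mathcal E\subset\mathcal E,\qquad\Lambda k_z\in\mu^{-1}k_z+\mathcal E.\tag{5.1}
$$

Second, let $g\in k_zg_1+\mathcal E_2$, where $g_1\in\mathcal E$ is not a multiple of $D$. We claim that
$$
\int I(g)\,d\nu\ne0\quad\text{for some }\nu\in\mathcal N.\tag{5.2}
$$
Otherwise, since $\mathcal N$ is defined by the two real constraints $\operatorname{Re}K\nu(z)=\operatorname{Im}K\nu(z)=0$, we have $I(g)=c_1k_z+c_2k_{\bar z}$ on $\mathcal X$ with complex constants $c_1,c_2$. Multiplication by $D$ and the identity theorem give
$$
k_z(g_1-c_1D)-c_2k_{\bar z}D\in\mathcal E_2.
$$
Lemma 5.1 implies $g_1=c_1D$, a contradiction.

*First perturbation.* By (2.2), the derivative of $u_{P+t\nu}(z)$ at $t=0$ is $\int I(u\,\Lambda k_z)\,d\nu$. By (5.1), $u\,\Lambda k_z\in\mu^{-1}k_zu+\mathcal E_2$. The function $u$ is orthogonal to $D$, so it is not a multiple of $D$. By (5.2) we can therefore arrange that $u(z)\ne0$. This persists under further small perturbations.

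*Second perturbation.* Since $\int u\,dP=\langle u,D\rangle=0$, the function $u$ has a zero $x$ in the interior of $\mathcal X$. By Lemma 2.2, $\nabla u(x)\ne0$. For small $t$, let $x(t)$ be the nearby zero of $u_{P+t\nu}$ on the line $x+\mathbb R\nabla u(x)$. Then
$$
\dot x=-\frac{\nabla u(x)}{|\nabla u(x)|^2}\int I(u\,\Lambda k_x)\,d\nu .
$$
Let $\Pi$ be the orthogonal projection onto $u$. We have $\dot\mu=\langle\dot Su,u\rangle$ and $\dot\Pi=\Lambda\dot S\Pi+\Pi\dot S\Lambda$. Differentiating $(\mu-S)\Lambda=\mathrm{Id}-\Pi$ and $\Pi\Lambda=0$ gives
$$
\dot\Lambda=\Lambda(\dot S-\dot\mu)\Lambda-\Lambda^2\dot S\Pi-\Pi\dot S\Lambda^2 .
$$
Note that $\Pi k_x=u(x)u=0$. Hence the derivative of $\langle\Lambda_{P+t\nu}k_{x(t)},k_z\rangle$ at $t=0$ is $\int I(g)\,d\nu$, where
$$
g=(\Lambda k_x)(\Lambda k_z)-\langle\Lambda^2k_x,k_z\rangle u^2-u(z)\,u\,\Lambda^2k_x-\frac{\nabla(\Lambda k_z)(x)\cdot\nabla u(x)}{|\nabla u(x)|^2}\,u\,\Lambda k_x .
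$$
As $k_x\in\mathcal E$, (5.1) gives $g\in\mu^{-1}k_z\,\Lambda k_x+\mathcal E_2$.

Suppose that $\Lambda k_x=c_1D$. Then $k_x=(\mu-S)\Lambda k_x=c_1(\mu-1)D$. Since $K$ is injective, the point mass at $x$ would be a multiple of $P$, which is impossible. Thus (5.2) applies, and we can also arrange that $(\Lambda k_x)(z)\ne0$. $\square$

### 5.2. A least favourable perturbation

**Proposition 5.3.** Fix $P,z,x$ as in Lemma 5.2 and $\theta\in(0,1)$, and set $\psi=I_P(u_P\,\Lambda_Pk_x)$. For $\tau\ge\tau_0$ and large $L$ there is $f\in C(\mathcal X)$ with $\int_{\mathcal X}f=0$ and
$$
\|f\|_\infty\le L^C,\qquad\int_{\mathcal Y}w_\varepsilon^2\,(\varphi_\varepsilon*f)^2\le1,\qquad\int_{\mathcal X}\psi f\ge L^{-C}e^{-\min\{L,(1+\theta)\Phi(z)\}}.
$$

*Proof.* The function $N=D_P\psi$ belongs to $\mathcal E_2$, and $N(z)\ne0=D_P(z)$. In particular, $\psi$ is not constant on $\mathcal X$. Both $|N(\zeta)|$ and $|D_P(\zeta)|$ are at most $Ce^{|\operatorname{Im}\zeta|^2/\sigma^2}$.

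*Step 1: a least squares problem.* Define $T\colon L^2(\mathcal X)\to L^2(\mathcal Y)$ by $Tg=w_\varepsilon\,(\varphi_\varepsilon*g)$. The function
$$
T^*F(\zeta)=\int_{\mathcal Y}\varphi_\varepsilon(\zeta-y)\,w_\varepsilon(y)F(y)\,dy
$$
is entire. We have $\operatorname{dist}(y)^2\le2\operatorname{dist}(\operatorname{Re}\zeta)^2+2|\operatorname{Re}\zeta-y|^2$ and $\varepsilon^2\ge\tau_0/L$. Therefore
$$
|T^*F(\zeta)|\le L^C\|F\|_2\,e^{W(\zeta)}.\tag{5.3}
$$
Let $t^2$ be the minimum of $\|\psi-c_1-T^*F\|_2^2+\|F\|_2^2$ over $c_1\in\mathbb R$ and $F\in L^2(\mathcal Y)$. At the minimizer, the residual $g=\psi-c_1-T^*F$ satisfies $\int g=0$ and $Tg=F$. Consequently,
$$
t^2=\|g\|_2^2+\|Tg\|_2^2=\int\psi g .
$$
Clearly $t\le\|\psi\|_2$. By (5.3), the $L^2$-distance from $\psi$ to the constants is at most $L^Ct/\delta$. This distance is positive, so
$$
t\ge L^{-C}\delta.\tag{5.4}
$$
We take $f=g/t$. Then $\|Tf\|_2\le1$ and $\int\psi f=t$.

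*Step 2: the uniform bound.* The entire function
$$
H=N-D_P\,(c_1+T^*F)
$$
equals $D_Pg$ on $\mathcal X$, so $\|H\|_{L^2(\mathcal X)}\le t$. Integrating the definition of $g$ over $\mathcal X$ and using (5.3) and (5.4) gives $|c_1|\le L^Ct/\delta$. Since $e^W\ge1/\delta$, it follows that
$$
|H(\zeta)|\le L^Ct\,\exp\big(W(\zeta)+|\operatorname{Im}\zeta|^2/\sigma^2\big).\tag{5.5}
$$
On $\{|\zeta|\le2R_0\}$ the right-hand side is at most $e^{CL}$. The Taylor polynomial of $H$ of degree $j=\lceil L^2\rceil$ therefore approximates $H$ on $\mathcal X$ with error at most $e^{CL}2^{-j}\le t$.

Markov's inequality on convex bodies [23] states that $\|\nabla p\|_\infty\le Cj^2\|p\|_\infty$ for polynomials $p$ of degree $j$. It implies $\|p\|_\infty\le Cj^d\|p\|_2$. Hence
$$
\|H\|_{C(\mathcal X)}\le L^Ct,\tag{5.6}
$$
and $\|f\|_\infty\le L^C$ follows.

*Step 3: evaluation at the zero.* Let $W'$ and $\Phi'$ belong to the noise level $\varepsilon'$ given by $1/\varepsilon'^2=1/\varepsilon^2+2/\sigma^2$. By (5.5) and (5.6), the function $\log|H|-\log(L^Ct)$ is admissible for $W'$. Since $H(z)=N(z)$ is a fixed nonzero number, we obtain
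$$
t\ge L^{-C}e^{-\Phi'(z)} .
$$
In view of (5.4), it remains to show that $\Phi'(z)\le(1+\theta)\Phi(z)$. If $\varepsilon^2\le\theta\sigma^2/2$, this follows from $W'\le(1+\theta)W$. Otherwise $\varepsilon^2L$ and $\varepsilon'^2L$ both lie between $cL$ and $CL$. As $V(z)>0$, Lemma 3.3 then gives $\Phi'(z)/\Phi(z)\to1$ uniformly as $L\to\infty$. $\square$

### 5.3. Proof of the lower bound in Theorem 3.2

Let $\theta\le1/20$ and $r\le r_0$, with $r_0$ from (4.4). All $o(\cdot)$ terms below refer to $L\to\infty$ and are uniform in the parameters.

*Step 1: two distributions.* Enlarge $R_\theta$ so that $Z\cap\{|z|\le R_\theta\}$ is nonempty. Cover this compact set by finitely many balls of radius $\rho_\theta/2$ with centres in $Z$. Apply Lemma 5.2 to each centre, with $\rho=\rho_\theta/2$. This gives a finite family of triples $(P,z,x)$ which does not depend on $n,\varepsilon,\eta$.

Let $\tau\ge\tau_0$. One of the triples satisfies
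$$
\min\{L,\Phi(z)\}\le\frac{1+\theta}{1-\theta}A.
$$
If $A\ge(1-\theta)L$, any triple will do. Otherwise, assertion 3 of Lemma 3.3 shows that $\inf_Z\Phi=A$ is attained in $\{|z|\le R_\theta\}$, and assertion 4 applies.

For this triple, take $f$ from Proposition 5.3. Set $d\nu=L^{-M}f\,dx$ and $Q=P+\nu$, where $M$ is a sufficiently large constant. For large $L$ we have $Q\in\mathcal P_r$, $|\nu|\le P/2$, and $[\nu]_\varepsilon\le1$. Since $(1+\theta)^2/(1-\theta)\le1+4\theta$, Propositions 5.3 and 4.2 yield
$$
\int\psi\,d\nu\ge2e^{-(1+5\theta)A},\qquad\|\nu\|_{\Omega_A}\le2e^{-(1-6\theta)A}.\tag{5.7}
$$

If $\tau<\tau_0$, take any triple and set $d\nu=L^{-1}\delta\,(\psi-\bar\psi)\,dx$, where $\bar\psi$ is the average of $\psi$ over $\mathcal X$. Here $A=L$, so (5.7) holds again, with $\Omega_A$ as in Section 4.3.

*Step 2: the partitions differ.* By (2.4), (4.4), and (5.7),
$$
u_Q(x)-u_P(x)\ge t:=e^{-(1+5\theta)A},\qquad\|\nabla(u_Q-u_P)\|_\infty\le Ce^{-(1-6\theta)A}.
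$$
The quadratic remainder in (2.4) is negligible because $2(1-6\theta)>1+5\theta$. Hence $u_Q-u_P\ge t/2$ on a ball of radius $ce^{-11\theta A}$ around $x$. For large $L$ this ball lies in $\mathcal X$, and its radius is much larger than $t$.

All points of the ball with $-t/2<u_P<0$ belong to $B_Q\setminus B_P$. Since $u_P(x)=0$ and $\nabla u_P(x)\ne0$, they form a set of volume at least $c\,t\,e^{-11\theta(d-1)A}$. On the other hand, the volume of $B_P\triangle B_Q$ tends to zero, so exchanging the labels does not bring the partitions closer. Both densities are bounded away from zero. The triangle inequality thus gives
$$
\ell_P(B)+\ell_Q(B)\ge c\,e^{-(1+11d\theta)A}\qquad\text{for every measurable }B\subset\mathcal X.\tag{5.8}
$$

*Step 3: the noisy distributions are close.* Put $q=\varphi_\varepsilon*P$ and $\Delta=\varphi_\varepsilon*\nu$, so that $|\Delta|\le q/2$. We claim that there is a Borel set $E\subset\mathbb R^d$ with
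$$
\int_E\frac{\Delta^2}q=o(1/n),\qquad\int_{\mathbb R^d\setminus E}|\Delta|\le o(1)\,\eta.\tag{5.9}
$$
If $\tau<\tau_0$, then $|\Delta|\le CL^{-1}\delta\,q$. We take $E=\emptyset$ if $\eta\ge n^{-1/2}$, and $E=\mathbb R^d$ otherwise.

Now let $\tau\ge\tau_0$. The mass of $q$ outside $\mathcal Y$ is at most $Ce^{-cL^2}=o(\delta^2)$. On $\mathcal Y_\eta=\{y\in\mathcal Y:w_\varepsilon(y)=\eta^{-1}\}$, the Cauchy–Schwarz inequality gives
$$
\int_{\mathcal Y_\eta}|\Delta|\le CL^{d/2-M}\eta.
$$
If $\eta\ge n^{-1/2}$, then $\mathcal Y_\eta=\mathcal Y$, and $E=\emptyset$ satisfies (5.9).

If $\eta<n^{-1/2}$, take $E=\mathbb R^d\setminus\mathcal Y_\eta$. For $y\in\mathcal Y$ with projection $y^*$ onto $\mathcal X$, integration over $y^*+L^{-2}(\mathcal X-y^*)\subset\mathcal X$ shows that
$$
q(y)\ge L^{-C}e^{-\operatorname{dist}(y)^2/2\varepsilon^2}.
$$
Thus $1/q\le L^C\delta^2w_\varepsilon^2$ on $\mathcal Y\setminus\mathcal Y_\eta$. It follows that $\int_E\Delta^2/q\le L^{C-2M}\delta^2+o(\delta^2)=o(1/n)$, which proves (5.9).

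*Step 4: the observations cannot be distinguished.* Let $\omega=\int_E\Delta=-\int_{\mathbb R^d\setminus E}\Delta$, and define the probability density
$$
\tilde q=\frac{q+\mathbf 1_E\Delta}{1+\omega}.
$$
By (5.9), $\chi^2(\tilde q\,\|\,q)=o(1/n)$ and $\|\tilde q-(q+\Delta)\|_{L^1}\le o(1)\,\eta$.

Under $P$, let the corruption mechanism do nothing. Under $Q$, let it couple each $y_i$ maximally, and independently, with a point of density $\tilde q$. It replaces the data by the coupled points if this changes at most $\eta n$ of them. By Markov's inequality, this happens with probability $1-o(1)$. If $\eta=0$, then $\tilde q=q+\Delta$ and no change is needed.

Moreover, $\chi^2(\tilde q^{\otimes n}\|\,q^{\otimes n})=(1+o(1/n))^n-1=o(1)$. The two laws of $Y$ therefore have total variation distance $o(1)$. Integrating (5.8) against their common part gives
$$
\mathcal R_r\ge c\,e^{-(1+11d\theta)A}.
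$$
Replacing $\theta$ by $\theta/(20d)$ here and in Section 4.3 completes the proof of Theorem 3.2. $\square$

## 6. Conclusion

For Gaussian similarity and Gaussian measurement errors, we have determined the local minimax exponent for recovering a nondegenerate normalized spectral bi-partition from perturbed, incomplete, and additional data. The exponent depends on the data distribution only through the complex zeros of its degree function. At any fixed positive noise level these zeros exclude every polynomial rate, although the similarity operator itself can be recovered at almost the noiseless rate.

The result identifies the logarithm of the risk to first order, for fixed dimension and kernel width, and with known $\varepsilon$ and $\eta$. It does not give sharp finite-sample constants. Unknown noise levels, shrinking kernel widths, and partitions into more than two clusters are not treated here.
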